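# A Concavity-based Proof of Segment Recovery for Model-based Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the guarantee of Jagabathula, Subramanian and Venkataraman that model-based projection recovers latent customer segments from a small number of labels per customer. The method gives each customer a score that is a ratio of two dependent random quantities, and most of the original proof is spent controlling this ratio. We observe that the score can be written using only non-negative concave functions of two empirical frequencies. One chord inequality controls all such functions at once, so the recovery theorem follows in a few lines from the Chernoff bound. We obtain the theorem with its original constants, for one item category or several. The argument also improves the error exponent, lowers the required number of labels, and removes the condition on the population size.

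*Key words:* segmentation, latent class models, misclassification rate, concavity

## 1. Introduction

A firm that tailors its recommendations to groups of customers must first decide who belongs to which group. It often has to do so from very sparse data, because each customer rates only a small part of the catalog. Jagabathula et al. (2017), henceforth JSV, proposed *model-based projection* for this setting. Their method fits one model to the pooled data and scores each customer by how poorly that model explains the customer's labels.

The main theorem of JSV (their Theorem 2, extended to several item categories in their Theorem 4) states that the scores reveal the true segments under a latent class model. With $n$ items and $\log n$ labels per customer, a nearest-neighbor classifier errs on an expected fraction of customers that decays polynomially in $n$.

The difficulty lies in showing that the scores concentrate. A score is an empirical cross-entropy divided by an empirical entropy, and both contain logarithms of the estimated pooled parameter. JSV develop tail bounds for sums, products and quotients, and treat the logarithms by the mean value theorem. They then bound two numerator terms and two denominator terms in turn.

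The key step in our proof is to write the logarithm as a ratio of concave functions: $-\log y=\eta(y)/y$, where $\eta(y)=-y\log y$. If a customer likes a fraction $x$ of the items and the population likes a fraction $y$, the score becomes

$$
s(x,y)=\frac{x\cdot\eta(y)}{y\cdot H(y)}+\frac{(1-x)\cdot\eta(1-y)}{(1-y)\cdot H(y)},
\qquad H(y)=\eta(y)+\eta(1-y). \tag{1}
$$

*Every factor in (1) is non-negative and concave on $[0,1]$.* Such a function cannot amplify a relative error. If its argument moves by a fraction $\tau$ of the distance to the nearer endpoint, its value changes by at most a fraction $\tau$. The score is therefore as accurate as the two frequencies, up to a constant factor.

This observation leads to two contributions:

1. *Simpler proof.* JSV use eight lemmas for their Theorem 2 and five more for their Theorem 4. We prove both from two short lemmas. No separate estimate is needed for the logarithms, the numerator or the denominator, and the only result we quote is the Chernoff bound.
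2. *Stronger guarantee.* Suppose all like-probabilities lie in $[a,1-a]$, and let $\Lambda$ be the separation constant of JSV. Their error rate is $O(n^{-2a^2\Lambda^2/81})$ for sufficiently large populations. Ours is $4n^{-a\Lambda^2/75}$ for every population size.

### 1.1. Relevant literature

This paper relates to work in marketing, statistics and convex analysis. Latent class models are a standard tool for segmentation; see Kamakura and Russell (1989) and Wedel and Kamakura (2000). The closest work is JSV, to whom the method, the models, the classifier and the recovery theorems are due. We keep their outline: show that each score is near its segment's center in relative error, bound the gaps between centers, and apply the triangle inequality. Our estimates of those gaps are also theirs, in shortened form. What we replace is the concentration argument, which is the bulk of their proof. The method later appeared under the name *model-based embedding* (Jagabathula et al. 2018; see also Venkataraman 2018). Our comparisons and theorem numbers refer only to the 2017 arXiv version. We know of no shorter proof than the one given there.

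In statistics, recovery guarantees for Bernoulli mixtures are available for other algorithms. Najafi et al. (2017) search for clusters of low total correlation. Lyu et al. (2024) prove exact recovery by a spectral method, and Lyu and Gu (2025) attain the minimax error exponent by adding a likelihood refinement. These papers allow item-specific parameters, but their guarantees concern different procedures and do not cover the projection scores.

Our two tools are classical. The chord inequality is the usual argument for the local Lipschitz continuity of convex functions (cf. Rockafellar 1970, Section 10). It can also be viewed as a one-dimensional Harnack inequality; see Mohammed and Turner (2016) for inequalities of that kind. We take the Chernoff bound from Mitzenmacher and Upfal (2005). Our contribution is to apply these tools through the representation (1).

## 2. Setup and Projection Scores

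There are $m$ customers, $n$ items and $K\ge2$ segments. Customer $i$ belongs to a fixed, unknown segment $z_i\in[K]=\{1,\dots,K\}$, and $q_k>0$ is the fraction of customers in segment $k$. Each customer labels a fixed subset of the items with *like* or *dislike*, independently of the other customers.

Logarithms are natural, and $\eta(0)=0$. For $x\in[0,1]$ and $y\in(0,1)$, the cross-entropy is

$$H(x,y)=-x\log y-(1-x)\log(1-y),$$

so that $H(y,y)$ is the binary entropy $H(y)$.

Suppose first that every customer labels $\ell$ items. Let $F_i$ be the fraction of likes from customer $i$, and let $F_0=\frac1m\sum_iF_i$. The fitted pooled model treats labels as independent with like-probability $F_0$. The *projection score* (JSV, Algorithm 2) divides the customer's negative log-likelihood under this model, $\ell H(F_i,F_0)$, by the model's entropy, $\ell H(F_0)$:

$$S_i=s(F_i,F_0),\qquad s(x,y)=\frac{H(x,y)}{H(y)}.$$

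Substituting $-\log t=\eta(t)/t$ at $t=y$ and $t=1-y$ gives (1).

When the items are divided into $B$ categories and every customer has labels in each, the same computation is made within each category (JSV, Algorithm 3). The result is a vector $\mathbf S_i=(S_{i1},\dots,S_{iB})$.

A score is undefined if the pooled frequency is $0$ or $1$. Our bounds count an undefined score, and any tie in the classifiers below, as a misclassification.

## 3. Theoretical Results

We state the results first for a single category and then for several. Throughout, $a\in(0,1/2]$ is the constant that JSV call $\alpha_{\min}$. The Appendix contains the complete proofs.

### 3.1. Fully specified model: a single item category

**Definition 1 (LC-IND model of JSV).** Each customer provides $\ell\ge1$ labels. For a customer in segment $k$, the labels are independent and each is a like with probability $\alpha_k\in[a,1-a]$.

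Define the pooled parameter, its absolute log-odds, and the *center* of segment $k$ by

$$p=\sum_kq_k\alpha_k\in[a,1-a],\qquad w=\Big|\log\frac p{1-p}\Big|,\qquad H_k=s(\alpha_k,p)>0.$$

#### 3.1.1. Concentration and necessary conditions

The first result places each score near the center of its segment.

**Lemma 1 (Relative accuracy of the projection scores).** *Under the LC-IND model, fix a customer $i$ and $0<\varepsilon\le1/2$. With probability at least $1-4\exp(-a\varepsilon^2\ell/75)$, the score $S_i$ is defined and*

$$|S_i-H_{z_i}|<\varepsilon H_{z_i}.$$

Since $H(x,p)$ is affine in $x$ with slope $\pm w$, we have

$$|H_k-H_{k'}|=\frac{w\,|\alpha_k-\alpha_{k'}|}{H(p)}. \tag{2}$$

The centers are thus distinct exactly when the $\alpha_k$ are distinct and $p\ne1/2$. Otherwise, by Lemma 1, the scores of two segments have the same limit. These are the necessary conditions in Theorem 1 of JSV.

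#### 3.1.2. Sufficient conditions

The nearest-neighbor classifier of JSV and its misclassification rate are

$$\hat I(i)=\arg\min_{k\in[K]}\frac{|S_i-H_k|}{H_k},\qquad \mathrm{Err}=\frac1m\sum_{i=1}^m\Pr[\hat I(i)\ne z_i].$$

**Theorem 1 (Segment recovery under the LC-IND model).** *Suppose that $\lambda=\min_{k\ne k'}|\alpha_k-\alpha_{k'}|>0$ and $p\ne1/2$. Put $\Lambda=\lambda w/(2|\log a|)$. Then, for every $m$ and $\ell$,*

$$\mathrm{Err}\le4\exp\Big(-\frac{a\Lambda^2\ell}{75}\Big). \tag{3}$$

*In particular:*

*(i) For $0<\delta<1$, we have $\mathrm{Err}<\delta$ whenever*

$$\ell\ge\frac{648}{\lambda^2w^2}\Big(\frac{\log a}{a\log(1-a)}\Big)^2\log\frac{16}\delta.$$

*(ii) If $\ell\ge\log n$, then $\mathrm{Err}\le4n^{-a\Lambda^2/75}\le4n^{-2a^2\Lambda^2/81}$.*

Parts (i) and (ii) contain the two assertions of Theorem 2 of JSV. The bound (3) improves on that theorem in three ways:

1. *Labels per customer.* Any $\ell>\frac{75}{a\Lambda^2}\log\frac4\delta$ gives $\mathrm{Err}<\delta$. For small $a$, this threshold is lower than the one in (i) by a factor of order $a^{-3}$.
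2. *Error exponent.* The exponent of $n$ is larger by the factor $27/(50a)$.
3. *Population size.* JSV prove the rate in (ii) under a lower bound on $m$. No such bound is needed here.

### 3.2. Partially specified model: several item categories

**Definition 2 (LC-IND-CAT model of JSV).** Each customer provides $\ell_b\ge1$ labels in category $b\in[B]$. For a customer in segment $k$, the labels within category $b$ are independent and each is a like with probability $\alpha_{kb}\in[a,1-a]$. A customer's labels in different categories may be dependent in any way.

Let $\ell_{\min}=\min_b\ell_b$, and define

$$p_b=\sum_kq_k\alpha_{kb},\qquad w_b=\Big|\log\frac{p_b}{1-p_b}\Big|,\qquad \mathbf H_k=\big(s(\alpha_{kb},p_b)\big)_{b\in[B]},$$

$$\gamma=\min_{k\ne k'}\sum_{b=1}^Bw_b\,|\alpha_{kb}-\alpha_{k'b}|.$$

#### 3.2.1. Necessary conditions

By (2), the centers $\mathbf H_k$ are distinct exactly when $\gamma>0$. Equivalently, every two segments must differ in some category with $p_b\ne1/2$. This is the requirement in Theorem 3 of JSV.

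#### 3.2.2. Sufficient conditions

The classifier and its misclassification rate are now

$$\hat I_2(i)=\arg\min_{k\in[K]}\frac{\|\mathbf S_i-\mathbf H_k\|_1}{\|\mathbf H_k\|_1},\qquad \mathrm{Err}_2=\frac1m\sum_{i=1}^m\Pr[\hat I_2(i)\ne z_i].$$

**Theorem 2 (Segment recovery under the LC-IND-CAT model).** *Suppose that $\gamma>0$, and put $\Gamma=\frac\gamma{2B}\big|\frac{\log(1-a)}{\log a}\big|$. Then, for every $m$ and $\ell_1,\dots,\ell_B$,*

$$\mathrm{Err}_2\le4B\exp\Big(-\frac{a\Gamma^2\ell_{\min}}{75}\Big). \tag{4}$$

*In particular:*

*(i) For $0<\delta<1$, we have $\mathrm{Err}_2<\delta$ whenever*

$$\ell_{\min}\ge\frac{648B^2}{\gamma^2}\Big(\frac{\log a}{a\log^2(1-a)}\Big)^2\log\frac{16B}\delta.$$

*(ii) If $\ell_{\min}\ge\log n$, then $\mathrm{Err}_2\le4Bn^{-a\Gamma^2/75}\le4Bn^{-2a^2\Gamma^2/81}$.*

Parts (i) and (ii) contain Theorem 4 of JSV, and (4) gives the same three improvements as before.

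## 4. Conclusions

The recovery guarantee for model-based projection rests on one structural fact: the score is built from non-negative concave functions, so it inherits the relative accuracy of the empirical frequencies. This gives a short proof of the theorems of JSV with better bounds.

Two directions remain for future work. Like the original theorems, ours concern a classifier that knows the true centers, and it would be useful to have an equally short analysis of $k$-means on the scores. It would also be interesting to find representations like (1) for pooled models with item features, such as the logit model.

## References

Jagabathula S, Subramanian L, Venkataraman A (2017) A model-based projection technique for segmenting customers. arXiv:1701.07483.

Jagabathula S, Subramanian L, Venkataraman A (2018) A model-based embedding technique for segmenting customers. *Operations Research* 66(5):1247–1267.

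Kamakura WA, Russell GJ (1989) A probabilistic choice model for market segmentation and elasticity structure. *Journal of Marketing Research* 26(4):379–390.

Lyu Z, Chen L, Gu Y (2024) Degree-heterogeneous latent class analysis for high-dimensional discrete data. arXiv:2402.18745.

Lyu Z, Gu Y (2025) Spectral clustering with likelihood refinement for high-dimensional latent class recovery. arXiv:2506.07167.

Mitzenmacher M, Upfal E (2005) *Probability and Computing* (Cambridge University Press).

Mohammed A, Turner H (2016) Harnack's inequality for second order linear ordinary differential inequalities. *Involve* 9(2), doi:10.2140/involve.2016.9.281.

Najafi A, Motahari A, Rabiee HR (2017) Reliable clustering of Bernoulli mixture models. arXiv:1710.02101.

Rockafellar RT (1970) *Convex Analysis* (Princeton University Press).

Venkataraman A (2018) *Rethinking Customer Segmentation and Demand Learning in the Presence of Sparse, Diverse, and Large-scale Data.* PhD thesis, New York University.

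Wedel M, Kamakura WA (2000) *Market Segmentation: Conceptual and Methodological Foundations*, 2nd ed. (Kluwer).

## Appendix

We start with a general fact about empirical frequencies. It uses the following Chernoff bound (Mitzenmacher and Upfal 2005, Corollary 4.6). If $F$ is the average of $N$ independent $\{0,1\}$-valued variables, not necessarily identically distributed, and $\mu=\mathbb E[F]$, then

$$\Pr\big[|F-\mu|\ge\tau\mu\big]\le2\exp(-N\mu\tau^2/3)\qquad\text{for }0<\tau<1.$$

**Lemma A1.** *Let $F$ be such an average, with $\mu\in[a,1-a]$, and let $0<\tau<1$. With probability at least $1-2\exp(-Na\tau^2/3)$,*

$$|f(F)-f(\mu)|\le\tau f(\mu)\quad\text{simultaneously for all concave }f:[0,1]\to[0,\infty).$$

*Proof.* Replacing $F$ by $1-F$ and $f(t)$ by $f(1-t)$ if necessary, we may assume $\mu\le1/2$. By concavity, the slope of the chord of $f$ from $\mu$ to $t$ is non-increasing in $t$. Since $f\ge0$ and $1-\mu\ge\mu$, every $t\in[0,1]\setminus\{\mu\}$ satisfies

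$$-\frac{f(\mu)}\mu\le\frac{f(1)-f(\mu)}{1-\mu}\le\frac{f(t)-f(\mu)}{t-\mu}\le\frac{f(\mu)-f(0)}\mu\le\frac{f(\mu)}\mu.$$

The conclusion therefore holds whenever $|F-\mu|\le\tau\mu$. The Chernoff bound and $\mu\ge a$ give the stated probability. ∎

## Appendix A: The LC-IND model

### A.1. Concentration of the scores

*Proof of Lemma 1.* Put $\tau=\varepsilon/5\le1/10$. The frequency $F_i$ averages $\ell$ independent indicators and has mean $\alpha_{z_i}$. The frequency $F_0$ averages $m\ell\ge\ell$ independent indicators and has mean $p$. By a union bound, the conclusion of Lemma A1 holds for both with probability at least $1-4\exp(-a\varepsilon^2\ell/75)$. We work on this event.

The factors in (1) are $x$, $1-x$, $y$, $1-y$, $\eta(y)$, $\eta(1-y)$ and $H(y)$. Each is concave and non-negative on $[0,1]$, and positive on $(0,1)$. Passing from $(\alpha_{z_i},p)$ to $(F_i,F_0)$ therefore multiplies each factor by a number in $[1-\tau,1+\tau]$. In particular $0<F_0<1$, so $S_i$ is defined.

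Each term of (1) has two factors in its numerator and two in its denominator. Both terms, and hence their sum, are thus multiplied by numbers in $[1/\rho,\rho]$, where $\rho=(1+\tau)^2/(1-\tau)^2$. Since $1-1/\rho\le\rho-1$,

$$\Big|\frac{S_i}{H_{z_i}}-1\Big|\le\rho-1=\frac{4\tau}{(1-\tau)^2}\le\frac{400}{81}\,\tau<5\tau=\varepsilon.\qquad∎$$

### A.2. Recovery of the segments

Write $u=-\log(1-a)$ and $U=-\log a$, and note that $0<u\le\log2<1$. For $y\in[a,1-a]$, both $-\log y$ and $-\log(1-y)$ lie in $[u,U]$. Taking a weighted average and a difference gives, for all $x\in[0,1]$,

$$u\le H(x,y)\le U,\qquad\Big|\log\frac y{1-y}\Big|\le U. \tag{A1}$$

*Proof of Theorem 1.* By (A1), $\Lambda=\lambda w/(2U)$ lies in $(0,1/2]$. For $k\ne k'$, (2) and (A1) give

$$|H_k-H_{k'}|\ge\frac{\lambda w}{H(p)}=\Lambda\,\frac{2U}{H(p)}\ge\Lambda\,(H_k+H_{k'}).$$

Let $k=z_i$ and suppose that $|S_i-H_k|<\Lambda H_k$. Then for every $k'\ne k$,

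$$|S_i-H_{k'}|\ge|H_k-H_{k'}|-|S_i-H_k|>\Lambda H_{k'}. \tag{A2}$$

The relative distance from $S_i$ is thus below $\Lambda$ for the true center and above $\Lambda$ for every other center. Hence $\hat I(i)=z_i$, with no tie. Lemma 1 with $\varepsilon=\Lambda$, averaged over $i$, now proves (3).

Part (i) follows from (3) because its threshold equals

$$\frac{162}{a^2u^2\Lambda^2}\log\frac{16}\delta>\frac{75}{a\Lambda^2}\log\frac4\delta.$$

Part (ii) follows because $2a\le1$ implies $a/75\ge2a^2/81$. ∎

## Appendix B: The LC-IND-CAT model

*Proof of Theorem 2.* By (A1), $\gamma\le BU$, so $\Gamma=\gamma u/(2BU)$ lies in $(0,1/2]$. Also by (A1), $\|\mathbf H_k\|_1\le BU/u$ for every $k$. Applying (2) in each category and using $H(p_b)\le\log2<1$, we get, for $k\ne k'$,

$$\|\mathbf H_k-\mathbf H_{k'}\|_1\ge\gamma=\Gamma\,\frac{2BU}u\ge\Gamma\big(\|\mathbf H_k\|_1+\|\mathbf H_{k'}\|_1\big).$$

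The labels in any one category follow the LC-IND model. Apply Lemma 1 with $\varepsilon=\Gamma$ to each category and take a union bound, which needs no independence across categories. Summing the $B$ resulting inequalities shows that, with probability at least $1-4B\exp(-a\Gamma^2\ell_{\min}/75)$, the vector $\mathbf S_i$ is defined and

$$\|\mathbf S_i-\mathbf H_{z_i}\|_1<\Gamma\|\mathbf H_{z_i}\|_1.$$

On this event the triangle inequality, used as in (A2), gives $\|\mathbf S_i-\mathbf H_{k'}\|_1>\Gamma\|\mathbf H_{k'}\|_1$ for every $k'\ne z_i$. Hence $\hat I_2(i)=z_i$, with no tie, and averaging over $i$ proves (4).

Part (i) follows from (4) because its threshold equals

$$\frac{162}{a^2u^2\Gamma^2}\log\frac{16B}\delta>\frac{75}{a\Gamma^2}\log\frac{4B}\delta.$$

Part (ii) follows again from $a/75\ge2a^2/81$. ∎
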